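\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,stmaryrd,enumitem}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{defn}{Definition}[section]
\newtheorem{theorem}[defn]{Theorem}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{cor}[defn]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[defn]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\dd}{\mathop{}\!\mathrm d}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Err}{\mathcal E}
\newcommand{\dfn}[1]{\textbf{\textit{#1}}}
\DeclareMathOperator{\Des}{Des}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{\textsc{The exact law of the errors in the Quarck model:\\ a riffle shuffle and a Schr\"odinger operator}}
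\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Quarck model of particle tracking, $n$ i.i.d.\ points of $[0,1]$ receive i.i.d.\ shifts of law $\mu$ at scale $\varepsilon$, and an error is a pair of neighbours whose order gets reversed. We ask what the errors know about $\mu$. For uniform points and arbitrary $\mu$, we prove that, after an invertible Gamma randomization of $\varepsilon$, the set of errors has exactly the law of the descent set of a biased riffle shuffle. The pile probabilities are the eigenvalues of an exponential kernel on $L^2(\mu)$. The laws of the errors for all $n$ and $\varepsilon$ then carry the same information as the negative eigenvalues of $-\mathrm d^2/\mathrm dz^2-\nu\mu$ for all $\nu>0$, and this does not always determine $\mu$ up to isometry. For any Riemann integrable density of points, we deduce a large deviation principle at scale $1/n$, in which the probability of making no error is governed by the ground state energy. For uniform points, we also show that independent shifts are the worst case, in Laplace transform order, among conditionally i.i.d.\ shifts with a given marginal.
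\end{abstract}

\section{Introduction and model definition}

\paragraph{Tracking by sorting.}
Indistinguishable objects on a line are photographed twice and move at random between the two pictures. The simplest way to identify them is to match the $i$-th object from the left in one picture with the $i$-th in the other. This is also the optimal assignment for any convex cost. Motivated by satellite imaging, D'Achille--Levillain--Moyal--Schlather \cite{DLMS} studied the errors of this rule in a model due to Quarck. They proved that, for $n$ objects with density $f_B\in L^2$ and shifts $\alpha n^{-2}Z_i$ with a finite moment of some order above $3/2$, the number of errors is asymptotically Poisson with mean $\frac\alpha2\E|Z_1-Z_2|\,\|f_B\|_2^2$.

At that scale the errors see a single number attached to the noise, its mean absolute difference. At larger scales neighbouring errors interact, and more of the noise becomes visible. We ask: \emph{what exactly do the errors know about the law of the shifts?} For uniformly distributed objects the answer is a spectrum, in terms of which the errors are exactly solvable.

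\paragraph{Planted matchings.}
For Gaussian points and shifts, Kunisky--Niles-Weed \cite[Theorem 1.1]{KNW} found the thresholds for perfect and almost perfect recovery by the optimal assignment. In dimension one these are $n^{-2}$ and $n^{-1}$. Schwengber--Oliveira \cite{SO} obtained error bounds beyond the Gaussian case. At scale $n^{-1}$ in dimension one, Fan--Wee--Yang \cite{FWY} described the local limit of the posterior law of the matching. Sorting succeeds when the pairs (old position, new position) form an increasing chain in the plane, an event whose probability was estimated by Deuschel--Zeitouni \cite{DZ95} for planar densities that do not depend on $n$. We know of no earlier solution for the law of the errors, and of no large deviation principle for them at scale $n^{-1}$.

\paragraph{Descents and riffle shuffles.}
Given a probability vector $\lambda=(\lambda_1,\lambda_2,\dots)$, a \dfn{$\lambda$-word} is an i.i.d.\ sequence $W=(W_1,\dots,W_n)$ with $\P(W_i=j)=\lambda_j$. Its descent set is $\Des(W)=\{i:W_i>W_{i+1}\}$. Ranking the letters, with ties broken from left to right, preserves the descent set and produces the biased riffle shuffle with pile probabilities $\lambda$; see \cite{Ful,Isl}. Borodin--Diaconis--Fulman \cite[Section 4]{BDF} describe any stationary one-dependent binary process by formally substituting its run probabilities for the elementary symmetric functions. We use this point of view. What is special to our process is that the substitution is the evaluation at a true probability vector, which can be identified.

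\paragraph{Model.}
We keep the notation of \cite{DLMS}.

\begin{defn}[Quarck model]
Let $B_1,\dots,B_n$ be i.i.d.\ with density $f_B$ on $[0,1]$, with order statistics $B_{(1)}<\dots<B_{(n)}$ (the blue points). Independently, let $Z_1,\dots,Z_n$ be i.i.d.\ with law $\mu$ (the shifts). At scale $\varepsilon>0$ the red points are $R_i\coloneqq B_{(i)}+\varepsilon Z_i$. The \emph{error set} and the \emph{error count} are
\[\Err_n\coloneqq\{i\in\llbracket1,n-1\rrbracket:R_i>R_{i+1}\},\qquad V_n\coloneqq|\Err_n|.\]
\end{defn}

Sorting recovers the true assignment exactly when $V_n=0$. We write $\P_\varepsilon$ when the scale needs to be shown, and we set $0^0=1$. Throughout, $\mu$ is an arbitrary probability measure on $\R$: it need not have a density or any moment.

\section{Exact law of the errors}\label{sec:main}

\begin{defn}[Spectrum of the shifts]
For $t>0$, let $K_t$ be the operator on $L^2(\mu)$ given by
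\[K_th(z)\coloneqq\int_\R e^{-t|z-z'|/2}h(z')\dd\mu(z').\]
Let $\lambda(t)=(\lambda_1(t)\ge\lambda_2(t)\ge\dots)$ be its nonzero eigenvalues, followed by zeros if there are finitely many, and let $D_t(u)\coloneqq\prod_j(1+u\lambda_j(t))$.
\end{defn}

The operator $K_t$ is positive with trace one (Lemma~\ref{lem:gram}), so $\lambda(t)$ is a probability vector.

\begin{theorem}[The errors are the descents of a riffle shuffle]\label{thm:main}
Let the blue points be uniform, let $n\ge1$ and $t>0$, and let $W$ be a $\lambda(t)$-word of length $n$. Take $\varepsilon=t/\Gamma$, where $\Gamma$ is an independent $\mathrm{Gamma}(n+1,1)$ variable. Then $\Err_n$ has the law of $\Des(W)$. Equivalently, for every $S\subseteq\llbracket1,n-1\rrbracket$,
\begin{equation}\label{eq:laplace}
\int_0^\infty e^{-tL}\,\frac{L^n}{n!}\,\P_{1/L}(\Err_n=S)\dd L=t^{-n-1}\,\P(\Des(W)=S).
\end{equation}
\end{theorem}

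The random scale is close to $t/n$, with relative fluctuations of order $n^{-1/2}$. Nothing is lost by randomizing: $\P_\varepsilon(\Err_n=S)$ is continuous in $\varepsilon$, so Laplace inversion of \eqref{eq:laplace} gives the law of $\Err_n$ at every deterministic scale.

For $\nu>0$ consider the Schr\"odinger operator
\[H_\nu\coloneqq-\frac{\mathrm d^2}{\mathrm dz^2}-\nu\mu.\]
Its eigenfunctions are understood as elements of $H^1(\R)$ solving the eigenvalue equation in the sense of distributions. Our question has the following answer.

\begin{cor}[What the errors know]\label{cor:know}
Let the blue points be uniform. For two shift laws, the following are equivalent.
\begin{enumerate}[label=(\roman*),nosep]
\item They give the same value of $\P_\varepsilon(V_n=0)$ for all $n$ and $\varepsilon$.
\item They give the same law of $\Err_n$ for all $n$ and $\varepsilon$.
\item Their operators $H_\nu$ have the same negative eigenvalues, with multiplicity, for all $\nu>0$.
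\end{enumerate}
There are pairs of laws with smooth compactly supported densities which satisfy these conditions and are not related by an isometry of $\R$.
\end{cor}

We next allow a general density of blue points and work at scale $1/n$. The function $D_t$ is an increasing bijection from $[-1/\lambda_1(t),\infty)$ onto $[0,\infty)$. Using its inverse, define for $x\ge0$
\[\theta(x,t)\coloneqq\frac{x-1}{D_t^{-1}(x)}\quad(x\ne1),\qquad\theta(1,t)\coloneqq1.\]
For $\nu>0$ the equation $t=\nu\,\theta(x,t)$ has a unique solution $t=\tau(x,\nu)>0$ (Lemma~\ref{lem:beta}). We put $\tau(x,0)=0$.

\begin{theorem}[Large deviations]\label{thm:ldp}
Let $f_B$ be Riemann integrable (in particular bounded), and let $n\varepsilon_n\to\alpha\in(0,\infty)$. For every $x\ge0$,
\[\frac1n\log\E\big[x^{V_n}\big]\underset{n\to\infty}{\longrightarrow}\Lambda(x)\coloneqq\min_{w>0}\bigg\{\frac1\alpha\int_0^1\tau\big(x,\alpha wf_B(b)\big)\dd b-1-\log w\bigg\}.\]
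The ratio $V_n/n$ satisfies a large deviation principle with speed $n$ and rate function $v\mapsto\sup_{s\in\R}\{sv-\Lambda(e^s)\}$. Moreover, if $E_0(\nu)$ denotes the lowest eigenvalue of $H_\nu$, with $E_0(0)=0$, then
\begin{equation}\label{eq:ground}
\frac1n\log\P(V_n=0)\underset{n\to\infty}{\longrightarrow}\min_{w>0}\bigg\{\frac2\alpha\int_0^1\sqrt{-E_0\big(\alpha wf_B(b)\big)}\dd b-1-\log w\bigg\}.
\end{equation}
\end{theorem}

The simulations in \cite{DLMS} suggest that independent shifts are a worst case, and a remark in Section 5.2 of that paper leaves open the effect of positive dependence. Our last theorem treats conditionally i.i.d.\ shifts, for every $n$ and $\varepsilon$.

\begin{theorem}[Comparison of shift laws]\label{thm:compare}
Let the blue points be uniform and let $n\ge1$.
\begin{enumerate}[label=(\alph*)]
\item For every deterministic $\varepsilon>0$ and every $x\in[0,1]$, the map $\mu\mapsto\E[x^{V_n}]$ is convex. Consequently, among conditionally i.i.d.\ shifts which are independent of the blue points and have a given marginal law, independent shifts minimize $\E[x^{V_n}]$, and in particular $\P(V_n=0)$. Also, replacing $\mu$ by its convolution with a probability measure cannot increase $\E[x^{V_n}]$.
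\item At the random scale of Theorem~\ref{thm:main}, such a convolution makes $V_n$ stochastically at least as large.
\end{enumerate}
\end{theorem}

\noindent The three theorems are proved in Sections~\ref{sec:proofmain}, \ref{sec:proofldp} and~\ref{sec:proofcompare}. Section~\ref{sec:examples} solves the logistic case in closed form and constructs the pairs announced in Corollary~\ref{cor:know}.

\section{Preliminary results}

We write $e_k(\lambda)=\sum_{j_1<\dots<j_k}\lambda_{j_1}\cdots\lambda_{j_k}$, so that $D_t(u)=\sum_{k\ge0}e_k(\lambda(t))u^k$.

\subsection{On the spectrum of the shifts}

Define unit vectors of $L^2(\R)$ by $\phi_z(y)\coloneqq\sqrt t\,e^{-t(y-z)/2}\ind_{\{y>z\}}$. Then $\langle\phi_z,\phi_{z'}\rangle=e^{-t|z-z'|/2}$. Let
\[\rho_\mu\coloneqq\int_\R\langle\phi_z,\cdot\,\rangle\,\phi_z\dd\mu(z),\]
a positive operator of trace one on $L^2(\R)$. The formula below is the classical Fredholm expansion for the exponential kernel.

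\begin{lem}\label{lem:gram}
The operator $K_t$ is positive and has the same nonzero eigenvalues as $\rho_\mu$. For $k\ge1$,
\begin{equation}\label{eq:ek}
e_k(\lambda(t))=\int_{z_1<\dots<z_k}\ \prod_{i=1}^{k-1}\big(1-e^{-t(z_{i+1}-z_i)}\big)\dd\mu^{\otimes k}(z).
\end{equation}
\end{lem}

\begin{proof}
With $Ah=\int h(z)\phi_z\dd\mu(z)$ we have $K_t=A^*A$ and $\rho_\mu=AA^*$, which gives the first claim. Let $\Pi_k$ be the orthogonal projection onto antisymmetric $k$-tensors. Then
\[e_k(\lambda(t))=\tr\big(\Pi_k\rho_\mu^{\otimes k}\big)=\frac1{k!}\int_{\R^k}\det\big[\langle\phi_{z_i},\phi_{z_j}\rangle\big]_{i,j\le k}\dd\mu^{\otimes k}(z).\]
This Gram determinant is symmetric in the $z_i$ and vanishes when two of them coincide. If $z_1<\dots<z_k$, it is unchanged when each $\phi_{z_i}$ with $i<k$ is replaced by
\[\phi_{z_i}-e^{-t(z_{i+1}-z_i)/2}\phi_{z_{i+1}}=\phi_{z_i}\ind_{(z_i,z_{i+1}]}.\]
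These vectors have squared norms $1-e^{-t(z_{i+1}-z_i)}$. Their supports are disjoint from each other and from that of $\phi_{z_k}$, and \eqref{eq:ek} follows.
\end{proof}

The first part of the next lemma is the Birman--Schwinger principle \cite{Bir,Sch}.

\begin{lem}\label{lem:BS}
For $t,\nu>0$, the multiplicity of $-t^2/4$ as an eigenvalue of $H_\nu$ equals that of $t/\nu$ as an eigenvalue of $K_t$. The eigenvalue $\lambda_1(t)$ is simple and has a positive eigenfunction. There is $c=c(\mu)>0$ such that $\lambda_1(t)\ge c/(1+t)$ for all $t>0$.
\end{lem}

\begin{proof}
The Green function of $-\mathrm d^2/\mathrm dz^2+t^2/4$ is $t^{-1}e^{-t|z-z'|/2}$. Hence $y\in H^1(\R)$ solves $H_\nu y=-\frac{t^2}4y$ if and only if
\[y(z)=\frac\nu t\int_\R e^{-t|z-z'|/2}y(z')\dd\mu(z')\quad\text{for all }z\in\R.\]
The same formula extends any $y\in L^2(\mu)$ with $K_ty=\frac t\nu y$ to a unique such solution. This proves the first claim. The second is the Perron--Frobenius theorem for a compact operator with a strictly positive kernel. For the third, choose a unit interval of $\mu$-mass $c_0>0$. It contains an interval of length $1/\lceil t\rceil$ and mass at least $c_0/\lceil t\rceil$. Testing $K_t$ on the indicator of that interval gives $\lambda_1(t)\ge e^{-1/2}c_0/\lceil t\rceil$.
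\end{proof}

\subsection{On the descents of random words}

We recall two standard identities. Given $S\subseteq\llbracket1,n-1\rrbracket$, join $i$ to $i+1$ for each $i\in S$. This cuts $\llbracket1,n\rrbracket$ into blocks, of sizes $k_1,\dots,k_r$ say. We have $S\subseteq\Des(W)$ exactly when $W$ is strictly decreasing on every block. So, for a $\lambda$-word,
\begin{equation}\label{eq:blocks}
\P(S\subseteq\Des(W))=e_{k_1}(\lambda)\cdots e_{k_r}(\lambda).
\end{equation}
In particular the law of $\Des(W)$ does not depend on the order of the entries of $\lambda$. Let $G_n(x)\coloneqq\E[x^{|\Des(W)|}]$ and $G_0\coloneqq1$. Expanding $x^{|\Des(W)|}=\sum_{S\subseteq\Des(W)}(x-1)^{|S|}$, we obtain for small $u$
\begin{equation}\label{eq:gf}
\sum_{n\ge0}G_n(x)u^n=\frac1{Q(x,u)},\qquad Q(x,u)\coloneqq1-\sum_{k\ge1}(x-1)^{k-1}e_k(\lambda)u^k.
\end{equation}
When $\lambda=\lambda(t)$ we write $G_n(x,t)$ and $Q(x,u,t)$. For $x\ne1$,
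\begin{equation}\label{eq:Q}
Q(x,u,t)=\frac{x-D_t((x-1)u)}{x-1}.
\end{equation}

\subsection{On uniform spacings}

For uniform blue points let $s_i\coloneqq B_{(i+1)}-B_{(i)}$ for $0\le i\le n$, with $B_{(0)}=0$ and $B_{(n+1)}=1$. The vector $(s_0,\dots,s_n)$ is uniform on the simplex. For $a_0,\dots,a_n\ge0$,
\begin{equation}\label{eq:spacings}
\P(s_i\ge a_i\text{ for all }i)=\psi\Big(\sum_ia_i\Big),\qquad\psi(a)\coloneqq(1-a)_+^n.
\end{equation}
For $n\ge2$ the pair $(s_0,s_1)$ has density $\psi''(s_0+s_1)$ on $\R_+^2$. The following bound is known from the study of Kac-type walks; see \cite{CCL,Cap}.

\begin{lem}\label{lem:corr}
For $n\ge2$ and bounded measurable $f,g$,
\[|\Cov(f(s_0),g(s_1))|\le\frac1n\sqrt{\Var f(s_0)\Var g(s_1)},\qquad\E\big[\Var(f(s_0)\mid s_1)\big]\ge\Big(1-\frac1{n^2}\Big)\Var f(s_0).\]
In particular, $\Var(f(s_0)+g(s_1))\ge(1-\frac1n)(\Var f(s_0)+\Var g(s_1))$.
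\end{lem}

\begin{proof}
The operator $f\mapsto\E[f(s_0)\mid s_1=\cdot\,]$ is self-adjoint on $L^2$ of the law of $s_0$. It maps $s^k$ to $(1-s)^k/\binom{n+k-1}k$. The orthogonal polynomials therefore form an eigenbasis, with eigenvalues $(-1)^k/\binom{n+k-1}k$. On centred functions the operator has norm $1/n$, and all three bounds follow.
\end{proof}

\section{Random scale: Proof of Theorem \ref{thm:main}}\label{sec:proofmain}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The variables $\Gamma s_0,\dots,\Gamma s_n$ are independent standard exponentials. So the $\xi_i\coloneqq s_i/\varepsilon$ are independent exponentials of rate $t$, independent of the shifts, and
\[i\in\Err_n\iff Z_i-Z_{i+1}>\xi_i.\]
Fix $S$, with block sizes $k_1,\dots,k_r$. The conditions that $S\subseteq\Err_n$ imposes on different blocks involve disjoint sets of variables, and are thus independent. For a block of size $k$ the probability is
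\[\E\Big[\prod_{i=1}^{k-1}\big(1-e^{-t(Z_i-Z_{i+1})}\big)\ind_{\{Z_i>Z_{i+1}\}}\Big]=e_k(\lambda(t)),\]
by \eqref{eq:ek} with the variables listed in reverse order. Comparing with \eqref{eq:blocks}, we find $\P(S\subseteq\Err_n)=\P(S\subseteq\Des(W))$ for every $S$. Inclusion--exclusion gives the equality in law. Finally, $1/\varepsilon$ has density $t^{n+1}L^ne^{-tL}/n!$, which gives \eqref{eq:laplace}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:know}]
By Lemma~\ref{lem:BS}, (iii) says that the vectors $\lambda(t)$ agree for all $t$. This implies (ii) by \eqref{eq:laplace} and Laplace inversion, and (ii) implies (i). Under (i), formula \eqref{eq:laplace} with $S=\emptyset$ shows that the numbers $G_n(0,t)$ agree. By \eqref{eq:gf} and \eqref{eq:Q} their generating function is $1/D_t(-u)$, whose poles determine $\lambda(t)$. The examples are given by Proposition~\ref{prop:pairs}.
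\end{proof}

\begin{remark}
The Poisson parameter of \cite{DLMS} can be read off the top eigenvalue. Suppose $0<\E|Z_1-Z_2|<\infty$. Since $\sum_j\lambda_j(t)^2=\E e^{-t|Z_1-Z_2|}$, we get $1-\lambda_1(t)\sim\frac t2\E|Z_1-Z_2|$ as $t\to0$. The scale $\alpha n^{-2}$ corresponds to $t=\alpha/n$. The word then consists of $1$'s, apart from an asymptotically $\mathrm{Poiss}(\frac\alpha2\E|Z_1-Z_2|)$ number of larger letters. With high probability these are isolated, and each creates one descent.
\end{remark}

\section{Scale \texorpdfstring{$1/n$}{1/n}: Proof of Theorem \ref{thm:ldp}}\label{sec:proofldp}

Fix $x\ge0$. Put $\Xi_0\coloneqq1$ and, for $m\ge1$,
\[\Xi_m(L)\coloneqq\int_{0<b_1<\dots<b_m<L}\E\big[x^{\#\{i\,:\,b_i+Z_i>b_{i+1}+Z_{i+1}\}}\big]\dd b.\]
This function is nondecreasing. It equals $L^m/m!$ times $\E[x^{V_m}]$, computed for uniform blue points at scale $1/L$. By \eqref{eq:laplace} and an integration by parts,
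\begin{equation}\label{eq:stieltjes}
\int_0^\infty e^{-tL}\dd\Xi_m(L)=t^{-m}G_m(x,t),\qquad m\ge1.
\end{equation}
Define $\beta(x,t)\coloneqq\log(\theta(x,t)/t)$. We often omit $x$, and write $\beta'$ for the derivative in $t$.

\begin{lem}\label{lem:beta}
We have $\frac1m\log(t^{-m}G_m(x,t))\to\beta(x,t)$. The function $\beta$ is real analytic in $t$, and jointly in $(x,t)$ for $x>0$. Its derivative $\beta'$ is an increasing bijection from $(0,\infty)$ onto $(-\infty,0)$. The function $\tau(x,\cdot)$ is well defined, continuous and increasing on $[0,\infty)$, and
\begin{equation}\label{eq:tau}
\tau\le\max(1,x)\,\nu,\qquad\tau(1+\tau)\ge c\,\nu,\qquad\tau(0,\nu)=2\sqrt{-E_0(\nu)}.
\end{equation}
\end{lem}

\begin{proof}
Cutting a word in two gives $G_{m+m'}\le\max(1,x)G_mG_{m'}$, so $G_m^{1/m}$ converges. By Pringsheim's theorem, the radius of convergence of \eqref{eq:gf} is the first positive zero of the entire function $Q(x,\cdot,t)$. By \eqref{eq:Q} this zero is $1/\theta(x,t)$; the case $x=1$ is trivial. This proves the limit.

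The left side of \eqref{eq:stieltjes} is log-convex in $t$, and jointly in $(\log x,t)$ for $x>0$. Hence $\beta$ is convex, and thus continuous, in these variables. By \eqref{eq:ek}, $e_k(\lambda(t))$ extends holomorphically to $\operatorname{Re}t>0$ with modulus at most $2^k/k!$. So $Q$ is jointly analytic. The derivative $\partial_uQ=-D_t'((x-1)u)$ does not vanish at $u=1/\theta$; for $x=0$ this uses the simplicity of $\lambda_1$. The implicit function theorem gives analyticity.

Since $\lambda_1^m\le G_m\le\max(1,x)^m$, Lemma~\ref{lem:BS} gives
\[\frac c{t(1+t)}\le e^{\beta(t)}\le\frac{\max(1,x)}t.\]
Thus $\beta(0+)=+\infty$, while $\beta(t)\to-\infty$ and $\beta(t)/t\to0$ as $t\to\infty$. Being convex, analytic and not affine, $\beta$ is strictly convex, and the claim on $\beta'$ follows. The equation defining $\tau$ reads $\beta(\tau)=-\log\nu$. This gives existence, uniqueness, continuity, monotonicity and the two inequalities in \eqref{eq:tau}. Lastly, $e^{\beta(0,t)}=\lambda_1(t)/t$ is strictly decreasing. So $\tau(0,\nu)$ is the largest $t$ for which $t/\nu$ is an eigenvalue of $K_t$, and Lemma~\ref{lem:BS} gives the last identity.
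\end{proof}

For $x=0$ we shall have to join groups of points without creating an error. Fix $M$ with $\mu([-M,M])>0$, and define $\Xi_m^\circ$ like $\Xi_m$, but with the indicator of $\{|Z_1|\le M,\,|Z_m|\le M\}$ inside the expectation. For $x>0$ let $\Xi^\circ_m\coloneqq\Xi_m$.

\begin{lem}\label{lem:tilt}
Fix $t>0$. For every $\delta>0$ there is $C$ such that $\Xi_m(L)\le Ce^{tL+m(\beta(t)+\delta)}$ for all $m$ and $L$. If $L_m/m\to-\beta'(t)$, then $\Xi_m^\circ(L_m)\ge e^{tL_m+m\beta(t)-o(m)}$.
\end{lem}

\begin{proof}
The upper bound follows from $\Xi_m(L)\le e^{tL}t^{-m}G_m(x,t)$ and Lemma~\ref{lem:beta}. For the lower bound we first check that
\begin{equation}\label{eq:pinned}
\frac1m\log\int_0^\infty e^{-tL}\dd\Xi_m^\circ(L)\longrightarrow\beta(t)\quad\text{for every }t>0.
\end{equation}
Only the lower bound for $x=0$ is new. Let $\chi=\ind_{[-M,M]}$, and let $h$ be the positive normalized top eigenfunction of $K_t$. Since $2\sum_i(Z_i-Z_{i+1})_+=\sum_i|Z_i-Z_{i+1}|+Z_1-Z_m$, the integral in \eqref{eq:pinned} equals
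\[t^{-m}\E\Big[\chi(Z_1)\chi(Z_m)e^{-t\sum_i(Z_i-Z_{i+1})_+}\Big]\ge t^{-m}e^{-tM}\langle\chi,K_t^{m-1}\chi\rangle\ge t^{-m}e^{-tM}\langle\chi,h\rangle^2\lambda_1(t)^{m-1}.\]
This proves \eqref{eq:pinned}.

Now take $t'>t$. By \eqref{eq:pinned} and Chernoff's bound, under the probability measure proportional to $e^{-t'L}\dd\Xi^\circ_m(L)$ the ratio $L/m$ converges in probability to $-\beta'(t')$. This is strictly less than $\lim L_m/m$. Hence $\liminf\frac1m\log\Xi_m^\circ(L_m)\ge\beta(t')-t'\beta'(t')$. Let $t'\downarrow t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ldp}]
For bounded $g\ge0$ on $[0,1]$ with $\int g>0$, put
\begin{align*}
\Phi_n(g)&\coloneqq n!\int_{0<b_1<\dots<b_n<1}\E\big[x^{\#\{i\,:\,b_i+\varepsilon_nZ_i>b_{i+1}+\varepsilon_nZ_{i+1}\}}\big]\prod_{i=1}^ng(b_i)\dd b,\\
\Psi_g(w)&\coloneqq\frac1\alpha\int_0^1\tau(x,\alpha wg(b))\dd b-1-\log w.
\end{align*}
Then $\Phi_n(f_B)=\E[x^{V_n}]$, and both quantities are nondecreasing in $g$. By Lemma~\ref{lem:beta}, $\Psi_g$ is continuous and tends to $+\infty$ at $0$ and at $\infty$.

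\emph{Step functions.} Let $g=\sum_{j=1}^rc_j\ind_{I_j}$, with disjoint intervals $I_j$ of positive length and $c_j>0$. Put $L_j=|I_j|/\varepsilon_n$. Split the integral according to the numbers $n_j$ of points in the intervals. At most $r$ errors occur between points of different intervals, so
\[\Phi_n(g)\le\max(1,x)^r\,n!\sum_{n_1+\dots+n_r=n}\ \prod_j(\varepsilon_nc_j)^{n_j}\,\Xi_{n_j}(L_j).\]
In the other direction, for large $n$ and any $n_j\ge1$ with sum $n$,
\[\Phi_n(g)\ge c'\,n!\prod_j(\varepsilon_nc_j)^{n_j}\,\Xi^\circ_{n_j}(L_j-2M).\]
For $x>0$ this holds with $c'=\min(1,x)^r$. For $x=0$ it holds with $c'=1$: we leave a gap of length $2M\varepsilon_n$ at the right end of each interval, and two shifts in $[-M,M]$ cannot create an error across such a gap.

Given $w>0$, let $t_j=\tau(x,\alpha wc_j)$, so that $c_je^{\beta(t_j)}=1/(\alpha w)$. Whenever $\sum_jn_j=n$, Stirling's formula gives
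\[n!\prod_j(\varepsilon_nc_j)^{n_j}e^{t_jL_j+n_j\beta(t_j)}=n!\Big(\frac{\varepsilon_n}{\alpha w}\Big)^ne^{\sum_jt_jL_j}=e^{n\Psi_g(w)+o(n)}.\]
There are at most $(n+1)^r$ choices of $(n_j)$. The upper bound of Lemma~\ref{lem:tilt} therefore yields $\limsup\frac1n\log\Phi_n(g)\le\Psi_g(w)$ for every $w$.

For the lower bound put $p_j\coloneqq|I_j|/(-\alpha\beta'(t_j))$. As $w$ runs over $(0,\infty)$, the sum $\sum_jp_j$ increases continuously from $0$ to $\infty$. Choose $w$ so that it equals $1$, and choose integers $n_j\sim np_j$ with sum $n$. Then $(L_j-2M)/n_j\to-\beta'(t_j)$, and Lemma~\ref{lem:tilt} gives $\liminf\frac1n\log\Phi_n(g)\ge\Psi_g(w)$. Hence $\frac1n\log\Phi_n(g)\to\min\Psi_g$.

\emph{General densities.} The lower and upper Darboux step functions on dyadic partitions satisfy $g_k^-\uparrow f_B$ and $g_k^+\downarrow f_B$ almost everywhere. Start from an index $k_0$ with $\int g^-_{k_0}>0$. By dominated convergence and Dini's theorem, $\Psi_{g_k^\pm}\to\Psi_{f_B}$ locally uniformly. All these functions are bounded below by $\Psi_{g_{k_0}^-}$, so their minima converge as well. Since $\Phi_n(g_k^-)\le\Phi_n(f_B)\le\Phi_n(g_k^+)$, the first claim follows. Its case $x=0$ is \eqref{eq:ground}, by \eqref{eq:tau}.

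\emph{Large deviations.} By the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}, it suffices to show that the finite convex function $s\mapsto\Lambda(e^s)$ is differentiable on $\R$. We have $\partial_x\tau=-\partial_x\beta/\beta'$, evaluated at $t=\tau$. Also $0\le x\,\partial_x\beta\le1$, because a word of length $m$ has between $0$ and $m$ descents. If $x$ stays in a compact subset of $(0,\infty)$ and $\nu$ is bounded, then $\tau$ is bounded, so $|\beta'(\tau)|$ is bounded below and $\partial_x\tau$ is bounded. Hence $\Psi_{f_B}(w)$ is differentiable in $x$ for each fixed $w$. Taking for $w$ a minimizer at $x=e^{s_0}$, we see that $\Lambda(e^s)$ is touched from above at $s_0$ by a differentiable function. A convex function with this property is differentiable at $s_0$.
\end{proof}

\section{Comparison of shift laws: Proof of Theorem \ref{thm:compare}}\label{sec:proofcompare}

Part (b) comes from the spectrum. Laplace inversion does not preserve inequalities, so part (a) needs a direct argument.

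\subsection{Random scale}

\begin{proof}[Proof of Theorem \ref{thm:compare}(b)]
Let $\kappa$ be a probability measure and let $U_a$ be translation by $a$ on $L^2(\R)$. Then
\[\rho_{\mu*\kappa}=\int_\R U_a\rho_\mu U_a^*\dd\kappa(a).\]
The sum of the $k$ largest eigenvalues is convex and unitarily invariant. So the vector $\lambda(t)$ of $\mu*\kappa$ is majorized by that of $\mu$. (Averaging over unitary conjugates is used in the same way in \cite{HLW}, to compare different values of $t$.) By Theorem~\ref{thm:main}, it remains to show that $|\Des(W)|$ increases stochastically when $\lambda$ decreases in the majorization order.

Replace the partial sums $S_k$, $k\ge1$, of both vectors by $\min(1,S_k+\delta)$. This preserves majorization, makes the supports finite, and changes the law of a word by at most $n\delta$ in total variation. We may thus assume that the supports are finite. Then one vector is obtained from the other by finitely many steps, each of which brings two entries closer while keeping their sum \cite{HLP}. By the symmetry of \eqref{eq:blocks}, we may take these entries to be those of the letters $1$ and $2$.

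Condition on the word obtained by merging these two letters. Its law is not affected by the step. The number of descents is then a constant plus the numbers of descents of independent binary words, with letter probabilities $(p,1-p)$ say. The step replaces $q=p(1-p)$ by some $q'\ge q$. By \eqref{eq:gf}, the generating polynomial of a binary word depends on $q$ and $x$ only through $q(x-1)$. Hence the count for $q$ has the law of a binomial thinning of the count for $q'$, with retention probability $q/q'$. It is therefore stochastically smaller.
\end{proof}

\subsection{Deterministic scale}

For a nonempty closed interval $J\subseteq\R$ with endpoints $-\infty\le a\le b\le\infty$, and for $z\le z'$, define
\[d_J(z)\coloneqq\dist(z,J),\qquad d^{1}_J(z,z')\coloneqq(a-z)_++(z'-b)_+,\qquad d^{2}_J(z,z')\coloneqq\max(z',a)-\min(z,b).\]
Extend $d^1_J$ and $d^2_J$ by symmetry to all $(z,z')$. Recall that $\psi(a)=(1-a)_+^n$.

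\begin{lem}\label{lem:psd}
Let $n\ge2$, and let $J_1,\dots,J_r$ be nonempty closed intervals with at most $2(n-2)$ finite endpoints in total, a singleton counting for two. Then the kernel
\[\mathcal K(z,z')\coloneqq\sum_{i\ne j}\psi\big(d_{J_i}(z)+d_{J_j}(z')\big)+\sum_i\psi\big(d^1_{J_i}(z,z')\big)+\sum_i\psi\big(d^2_{J_i}(z,z')\big)\]
satisfies $\iint\mathcal K\dd\eta\dd\eta\ge0$ for every finite signed measure $\eta$.
\end{lem}

\begin{proof}
For an interval $J$ as above put $f_-(s)=\eta([a-s,a))$ and $f_+(s)=\eta((b,b+s])$, with $f_\pm=0$ at an infinite endpoint. Let
\[g_J\coloneqq\eta(J)+f_-+f_+,\qquad m_J\coloneqq\E[g_J(s_0)],\qquad v_J\coloneqq\Var f_-(s_0)+\Var f_+(s_0).\]
We bound the three sums in turn.

\emph{First sum.} By \eqref{eq:spacings}, its integral is $\sum_{i\ne j}\E[g_{J_i}(s_0)g_{J_j}(s_1)]$. By Lemma~\ref{lem:corr}, this is at least
\begin{equation}\label{eq:first}
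-\sum_im_{J_i}^2-\frac1n\Big(\sum_i\sqrt{\Var g_{J_i}(s_0)}\Big)^2\ge-\sum_im_{J_i}^2-\frac{2(n-2)}n\sum_iv_{J_i}.
\end{equation}
The last step uses the triangle inequality for standard deviations, followed by the Cauchy--Schwarz inequality over the finite endpoints.

\emph{Second sum.} By \eqref{eq:spacings}, $\psi(d^1_J(z,z'))$ is the probability that $[a-s_0,b+s_1]$ contains both $z$ and $z'$. So, by Lemma~\ref{lem:corr},
\begin{equation}\label{eq:second}
\iint\psi(d_J^1)\dd\eta\dd\eta=\E\big[(\eta(J)+f_-(s_0)+f_+(s_1))^2\big]\ge m_J^2+\Big(1-\frac1n\Big)v_J.
\end{equation}

\emph{Third sum.} For $z\le z'$, an interval $[u,w]$ contains $z,z'$ and meets $J$ exactly when $u\le\min(z,b)$ and $w\ge\max(z',a)$. The integral of $\psi''(w-u)$ over these pairs $(u,w)$ is $\psi(d_J^2(z,z'))$. Hence
\[\iint\psi(d_J^2)\dd\eta\dd\eta=\iint_{u<w,\ [u,w]\cap J\ne\emptyset}\psi''(w-u)\,\eta([u,w])^2\dd u\dd w.\]
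The integrand is nonnegative, and we keep three disjoint regions.

On $\{u\in J,\ w>b\}$, write $w=b+s_0$ and $u=b-s_1$. The weight becomes the density of $(s_0,s_1)$, and $\eta([u,w])$ is $f_+(s_0)$ plus a function of $s_1$. This region contributes at least
\[\E\big[\ind_{\{s_1\le|J|\}}\Var(f_+(s_0)\mid s_1)\big].\]
The region $\{u<a,\ w\in J\}$ gives the same bound with $f_-$.

The region $\{u<a,\ w>b\}$ has total weight $p=\psi(|J|)=\P(s_1>|J|)$. Suppose $p>0$. Under the normalized weight, $(\sigma_0,\sigma_1)\coloneqq(w-b,a-u)$ has the law of $(1-|J|)(s_0,s_1)$. Moreover, each $\sigma_i$ has the law of $s_0$ given $s_1>|J|$. By Lemma~\ref{lem:corr} and the law of total variance, this region contributes at least
\[p\Big(1-\frac1n\Big)\sum_\pm\Var f_\pm(\sigma_0)\ge\Big(1-\frac1n\Big)\sum_\pm\E\big[\ind_{\{s_1>|J|\}}\Var(f_\pm(s_0)\mid s_1)\big].\]
If $p=0$, the right side vanishes and is still a lower bound. Adding the three regions and using Lemma~\ref{lem:corr} once more, we get
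\begin{equation}\label{eq:third}
\iint\psi(d_J^2)\dd\eta\dd\eta\ge\Big(1-\frac1n\Big)\Big(1-\frac1{n^2}\Big)v_J\ge\Big(1-\frac2n\Big)v_J.
\end{equation}

Together, \eqref{eq:first}, \eqref{eq:second} and \eqref{eq:third} give $\iint\mathcal K\dd\eta\dd\eta\ge\frac1n\sum_iv_{J_i}\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:compare}(a)]
We may assume $n\ge2$ and $x<1$. Absorbing $\varepsilon$ into the shifts, we may also take $\varepsilon=1$. Since
\[x^{V_n}=(1-x)^{n+1}\sum_{k\ge0}\binom{n+k-V_n}nx^k,\]
it is enough to prove that $F_k(\mu)\coloneqq\E\binom{n+k-V_n}n$ is convex for each $k$.

We use the classical device of barred words. The binomial coefficient counts the ways of placing $k$ identical bars before, between or after $n$ letters so that every error position receives at least one bar. For a barred word with real letters $z_1,\dots,z_n$, let $\ell$ be the sum of $(z_i-z_{i+1})_+$ over the adjacent pairs not separated by a bar. By \eqref{eq:spacings},
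\[F_k(\mu)=\sum_{\text{bar placements}}\int\psi(\ell)\dd\mu^{\otimes n}.\]
Let $\mu_r=\mu_0+r\eta$, $0\le r\le1$, be a segment of probability measures. The second derivative of $F_k(\mu_r)$ is obtained by choosing an ordered pair of letters $z,z'$, integrating them against $\eta$, and integrating the others against $\mu_r$. Fix the barred word formed by the other $n-2$ letters and the $k$ bars, and let $\ell_0$ be its value of $\ell$. It suffices to show that the sum of $\psi(\ell)$ over all insertions of $z$ and $z'$ has a nonnegative integral against $\eta\otimes\eta$.

The fixed word has $n+k-1$ slots for insertion. The left value of a slot is its left neighbour if that is a letter, and $-\infty$ otherwise. Its right value is its right neighbour if that is a letter, and $+\infty$ otherwise. Attach to the slot the closed interval $J$ between these two values. These intervals have $2(n-2)$ finite endpoints in total.

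Inserting $z$ alone in a slot increases $\ell$ by $d_J(z)$. Inserting both $z$ and $z'$ in it increases $\ell$ by $d_J^1(z,z')$ in one order and by $d^2_J(z,z')$ in the other. Indeed, let $z\le z'$, and let the left value be $a$ and the right value $b\ge a$. The sequence $a,z,z',b$ costs $(a-z)_++(z'-b)_+$, and the sequence $a,z',z,b$ costs
\[(a-z')_++(z'-z)+(z-b)_+=\max(z',a)-\min(z,b).\]
If the left value is the larger one, both values are finite. The increase of $\ell$ is then half the increase in total variation, which is invariant under reversal, so the same two costs appear.

If $\ell_0\ge1$, every term vanishes. Otherwise $\psi(\ell_0+d)=(1-\ell_0)^n\psi(d/(1-\ell_0))$. After a dilation of the line, the sum over insertions is a positive multiple of the kernel in Lemma~\ref{lem:psd}. This proves that $F(\mu)\coloneqq\E[x^{V_n}]$ is convex.

Since $F$ is the integral of a bounded function against $\mu^{\otimes n}$, convexity gives $F(\mu')\ge F(\mu)+\int h\dd(\mu'-\mu)$ for all $\mu'$, where $h$ is bounded and depends only on $\mu$. Hence $\E[F(\boldsymbol\mu)]\ge F(\E\boldsymbol\mu)$ for every random probability measure $\boldsymbol\mu$. This is the claim on conditionally i.i.d.\ shifts. Taking for $\boldsymbol\mu$ a random translate of $\mu$ gives the claim on convolutions, because $F$ is translation invariant.
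\end{proof}

\begin{remark}
For conditionally i.i.d.\ shifts, the conclusion cannot be improved to stochastic order. Let $\boldsymbol\mu$ be $\delta_0$ or the uniform law on $[0,N]$, with probability $1/2$ each. As $N\to\infty$, the quantity $4!\,\P(V_4=3)$ tends to the probability that the four shifts are distinct. This is $1/2$, against $5/16$ for independent shifts with the same marginal.
\end{remark}

\section{Application to explicit shift laws}\label{sec:examples}

\subsection{Logistic shifts}

Let $\mu$ have the logistic density $\frac14\cosh^{-2}(z/2)$, and let the blue points be uniform. For $\nu=\ell(\ell+1)$ with $\ell>0$, the operator $H_\nu$ is the P\"oschl--Teller operator \cite{PT}. Its negative eigenvalues are $-(\ell-j)^2/4$ for the integers $0\le j<\ell$. Lemma~\ref{lem:BS} gives
\[\lambda_j(t)=\frac t{(t+j-1)(t+j)},\qquad j\ge1.\]
The letters in Theorem~\ref{thm:main} thus satisfy $\P(W_i>j)=t/(t+j)$. When $n\varepsilon_n\to\alpha$, formula \eqref{eq:ground} becomes
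\[\frac1n\log\P(V_n=0)\longrightarrow\min_{t>0}\Big\{\frac t\alpha-1-\log\frac{t(t+1)}\alpha\Big\}.\]
For integer $\ell$ the Laplace transform can be inverted by hand.

\begin{prop}
Let $\ell\ge1$ be an integer and $\varepsilon>0$. Take logistic shifts and a Poisson number of uniform blue points, with mean $\ell(\ell+1)/\varepsilon$. Then sorting makes no error with probability
\[e^{-\ell(\ell+1)/\varepsilon}\,P_\ell\big(2e^{1/\varepsilon}-1\big),\]
where $P_\ell$ is the Legendre polynomial.
\end{prop}

\begin{proof}
Put $\nu=\ell(\ell+1)$, $L=1/\varepsilon$ and $x=0$. The probability equals $e^{-\nu L}\sum_m\nu^m\Xi_m(L)$. By \eqref{eq:laplace}, \eqref{eq:gf} and \eqref{eq:Q}, the sum has Laplace transform $1/(tD_t(-\nu/t))$ for $t>\nu$. The product defining $D_t$ telescopes, and
\[\frac1{tD_t(-\nu/t)}=\frac{(t+1)\cdots(t+\ell)}{t(t-1)\cdots(t-\ell)}=\sum_{k=0}^\ell\binom\ell k\binom{\ell+k}k\frac{(-1)^{\ell-k}}{t-k}.\]
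This is the Laplace transform of $\sum_k(-1)^{\ell-k}\binom\ell k\binom{\ell+k}ke^{kL}=P_\ell(2e^L-1)$.
\end{proof}

\subsection{Shift laws that the errors cannot distinguish}

For independent $X$ and $Y$, the laws of $X+Y$ and $X-Y$ give the same law of $Z_1-Z_2$. This is the classical construction of homometric sets \cite{RS}. Under a separation condition they give the same law to the whole error set.

\begin{prop}\label{prop:pairs}
Let $X$ be uniform on a finite set $\mathcal A\subset\R$. Let $Y$ be independent of $X$, with values in a compact interval shorter than every gap of $\mathcal A$. Then the laws of $X+Y$ and $X-Y$ have the same vector $\lambda(t)$ for every $t>0$. If neither $X$ nor $Y$ is symmetric about a point, these laws are not related by an isometry of $\R$.
\end{prop}

\begin{proof}
For a compactly supported finite measure $\sigma$ define the matrix
\[T_\sigma\coloneqq I+\sum_{k\ge1}u^k\int_{z_1<\dots<z_k}N(z_1)\cdots N(z_k)\dd\sigma^{\otimes k},\qquad N(z)\coloneqq\begin{pmatrix}1\\e^{-tz}\end{pmatrix}\begin{pmatrix}1&-e^{tz}\end{pmatrix}.\]
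By \eqref{eq:ek}, $D_t(u)$ is the upper left entry of $T_\mu$. We have $T_{\sigma+\sigma'}=T_\sigma T_{\sigma'}$ when the support of $\sigma$ lies strictly to the left of that of $\sigma'$. Let $\sigma$ be the law of $Y$ divided by $|\mathcal A|$, and write $T_\sigma=\left(\begin{smallmatrix}p&q\\r&s\end{smallmatrix}\right)$. For the law $\mu$ of $X+Y$ we obtain
\[T_\mu=\prod_{a\in\mathcal A}\begin{pmatrix}p&qe^{ta}\\re^{-ta}&s\end{pmatrix},\]
with the factors in increasing order of $a$.

With $\Sigma=\operatorname{diag}(1,-1)$ we have $N(-z)=\Sigma N(z)^{\mathsf T}\Sigma$. Replacing $Y$ by $-Y$ therefore replaces $T_\sigma$ by $\Sigma T_\sigma^{\mathsf T}\Sigma$. This keeps $p$ and $s$, and turns $(q,r)$ into $(-r,-q)$. Every monomial in the upper left entry of the product contains $q$ and $r$ equally often. So $D_t$ is unchanged, and hence so is $\lambda(t)$.

The characteristic functions of $X$ and $Y$ are entire, so they can be cancelled. If $X+Y$ has the law of $c+(X-Y)$, then $Y$ is symmetric about $c/2$. If it has the law of $c-(X-Y)$, then $X$ is.
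\end{proof}

For example, the weights $\frac19(2,1,2,1,2,1)$ and $\frac19(1,2,1,2,1,2)$ on the points $0,1,2,3,5,6$ give the same law of $\Err_n$, for uniform blue points and all $n$ and $\varepsilon$. Taking $\mathcal A=\{0,2,5\}$ and $Y$ with a smooth asymmetric density supported in $[0,1]$ completes the proof of Corollary~\ref{cor:know}.

\section{Discussion}

For uniform blue points, the errors depend on the shifts only through the spectrum of an exponential kernel, and they determine that spectrum. The mean absolute difference found in \cite{DLMS} is, up to a factor, the derivative of the top eigenvalue at $t=0$. At scale $1/n$ the same eigenvalue governs the probability of perfect recovery, and the whole spectrum enters the large deviations of the error count.

Several questions remain. Theorem~\ref{thm:main} is an equality in law between two sets of descents. It makes no claim about the two permutations, and we do not know a natural construction of the word $W$ from the blue and red points. We also do not know whether Theorem~\ref{thm:compare}(b) holds at a deterministic scale, where we have proved only the comparison of generating functions in part (a). The dependence allowed in that part is global. Shifts that depend on the position of a point, as on real terrain, are not covered. Finally, it would be interesting to describe all pairs of laws satisfying the conditions of Corollary~\ref{cor:know}.

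\end{document}
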